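# Hypertree width reduction for separators covered by few hyperedges

Claude

*Autonomous unpublished manuscript*

## Abstract

Razgon's algorithm for separators of edge cover number at most $k$ rests on the Treewidth Reduction Theorem, and therefore needs bounded rank. We ask whether generalized hypertree width has a reduction theorem of its own. For every hypergraph and every two terminals, we show that there is a vertex set $C$ with two properties. Any union of $k$ hyperedges that separates the terminals still does so after intersection with $C$, and the torso of $C$ has a tree decomposition whose bags are covered by $O(k(8b)^{k-1})$ hyperedges. Here $b$ is a co-matching index of unions of $k$ hyperedges. It is at most the rank, and it is bounded in terms of $k$ and $c$ if the incidence graph is $K_{c,c}$-free. The exponent $k-1$ is optimal.

For $K_{c,c}$-free incidence graphs we also show that finding an $s,t$-separator whose integral or fractional edge cover number is at most an integer $k$ is FPT in $k$ and $c$. The integral case answers an open question of Razgon.

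*Keywords: FPT algorithms, separators, hypertree width, treewidth reduction, bounded multiple intersection.*

## 1 Introduction

The Treewidth Reduction Theorem of Marx, O'Sullivan and Razgon [10] places all minimal $s,t$-separators of size at most $p$ in one set whose torso has treewidth bounded in terms of $p$. Razgon [12] brought this theorem to hypergraphs in order to approximate hypertree width parameters. In rank $r$, a separator covered by $k$ hyperedges has at most $kr$ vertices, so one can take $p=kr$. The resulting treewidth bound is exponential in $r$.

In this argument the separators are measured in hyperedges, but the torso is measured in vertices. We study a question that, as far as we know, has not been raised: *is there a reduction theorem in which both are measured in hyperedges, and the rank plays no role?*

One cannot keep every minimal separator covered by $k$ hyperedges, even for linear hypergraphs and $k=2$ (Section 3.3). We therefore ask for a set $C$ that keeps every *cover* working: whenever a union of $k$ hyperedges separates two terminals, its part inside $C$ must do so too. We call such a set *$k$-faithful*. The answer depends on a number $b_k(H)$: the largest size of a set $W$, inside one hyperedge, such that each $W\setminus\{v\}$ is the trace on $W$ of a union of at most $k$ hyperedges. Our results are as follows.

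1. For any hypergraph $H$ and any $q$ terminals there is a $k$-faithful set whose torso has a tree decomposition with bags covered by at most $7qk(8b_k(H))^{k-1}$ hyperedges (Theorem 1). If the incidence graph is $K_{c,c}$-free, this is $q\cdot 2^{O(ck\log 2k)}$, whatever the rank.

2. The exponent $k-1$ is optimal (Theorem 2). For rank $r\ge2$, the best treewidth bound in the setting of [12] lies between $r^k$ and $2k(8r)^k$ (Corollary 1). A class closed under induced sub-hypergraphs and under adding hyperedges of size at most two has a reduction theorem exactly when every $b_k$ is bounded on it (Theorem 3).

3. For $K_{c,c}$-free incidence graphs, separating prescribed pairs among $q$ terminals by a set of edge cover number at most an integer $k$ is FPT in $k$, $c$ and $q$. This holds for both integral and fractional covers (Theorems 5 and 7). A $k$-faithful set of bounded width can also be computed in FPT time, with a weaker width bound than in item 1 (Theorem 6).

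The integral case of item 3 with $q=2$ answers Open Question 1 of [12], including its special cases of linear hypergraphs and bounded degree.

Some restriction is needed in item 3, because Samer and Szeider [14] proved that the integral problem is W[2]-hard in general. Kenig [7] recently gave an exact algorithm for fractional covers, parameterized by the number of *vertices* of the separator. In our setting that number is unbounded. Lanzinger and Razgon [9] find approximate separators when pairwise intersections are bounded and a decomposition of bounded width is supplied. Korchemna et al. [8] give polynomial time approximations, and we use their rounding theorem. We know of no earlier exact FPT algorithm even for linear hypergraphs.

The proof in [10] starts from submodularity of cuts, which edge cover numbers lack. We use instead a hypergraph version of the anti-isolation lemma (see [11] for ordinary cuts). Its proof uses the fact that a hyperedge which cuts two paths also connects them.

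Section 2 fixes the notation. Section 3 contains the structural results. Sections 4 and 5 give the integral and the fractional algorithms, and Section 6 lists open questions.

## 2 Preliminaries

Hyperedges of a hypergraph $H$ are distinct and non-empty, and every vertex lies in one. We put $n=|V(H)|+|E(H)|$. The *rank* is the largest size of a hyperedge. The hyperedges of $H[W]$ are the non-empty sets $e\cap W$. For $c\ge2$ we call $H$ *$K_{c,c}$-free* if no $c$ hyperedges have $c$ common vertices.

A *$k$-union* is a union of at most $k$ hyperedges. The *edge cover number* $\rho(S)$ is the least $k$ such that $S$ lies in a $k$-union. Its fractional version $\rho^*(S)$ is the least total weight of a non-negative weighting of the hyperedges that gives each vertex of $S$ weight at least 1.

A graph $G$ with $V(G)\subseteq V(H)$ is a *host* if $e\cap V(G)$ is a clique for every hyperedge $e$. The main example is the primal graph, in which two vertices are adjacent when they share a hyperedge. Paths and separators of $H$ are those of its primal graph. A set used in $G$ is tacitly intersected with $V(G)$. We write $N(D)$ for the set of vertices outside $D$ with a neighbour in $D$, and $N[D]=D\cup N(D)$.

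The *$\rho$-width* of a host is the minimum, over its tree decompositions, of the largest edge cover number of a bag. Covers always use hyperedges of $H$. For the primal graph this is the generalized hypertree width of $H$.

The graph $Torso(G,C)$ has vertex set $C$, two vertices being adjacent if $G$ has a path between them with no internal vertex in $C$. A subset of $C$ separates two other vertices of $C$ in the torso if and only if it does so in $G$. A torso of a torso of $G$ is a torso of $G$. Torsos and induced subgraphs of hosts are hosts.

**Definition 1.** Let $T\subseteq V(H)$ be a set of *terminals*. A set $C\supseteq T$ is *$k$-faithful* if, for every $k$-union $Z$, any two terminals separated in $H$ by $Z\setminus T$ are also separated by $(Z\cap C)\setminus T$.

**Definition 2.** The number $b_k(H)$ is the largest size of a set $W$, contained in a hyperedge, such that for every $v\in W$ some $k$-union $Z$ satisfies $Z\cap W=W\setminus\{v\}$.

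Clearly $b_k(H)$ lies between 1 and the rank. It is a local form of the co-matching index used for domination problems in [4, 2].

**Proposition 1.** *If $H$ is $K_{c,c}$-free, then $b_k(H)\le 2ck^{c-1}$.*

**Proof.** Suppose that $W_0\subseteq e_0$ is a larger set as in Definition 2. For $i=1,\dots,c-1$, pick $v\in W_{i-1}$. The $k$-union for $v$ has a hyperedge $e_i\not\ni v$ such that $W_i=W_{i-1}\cap e_i$ has at least $(|W_{i-1}|-1)/k$ elements. Thus $|W_i|\ge |W_0|/k^i-i$. The hyperedges $e_0,\dots,e_{c-1}$ are distinct and share more than $c$ vertices, a contradiction. $\blacksquare$

Given a list of cliques of a host $G$, call a vertex set *heavy* if it meets more than half of them, and *light* otherwise. Two heavy sets meet a common clique, so they intersect or are adjacent. A set $X$ is *balanced* if all components of $G-X$ are light. The next lemma is the standard recursion of [13, 1].

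**Lemma 1.** *If every list of cliques of a host $G$ has a balanced set $X$ with $\rho(X)\le\kappa$, then $G$ has $\rho$-width at most $3\kappa+1$. The decomposition is built in polynomial time from at most $|V(G)|$ requests for such sets and their covers.*

**Proof.** Let $D$ be connected, with $N(D)$ covered by at most $2\kappa$ hyperedges. We decompose $G[N[D]]$ so that the root bag contains $N(D)$.

Pick $v\in D$ and add a hyperedge containing $v$ to the cover. Let $X$ be balanced for the resulting list. The root bag is $W=N(D)\cup\{v\}\cup(X\cap D)$, and $\rho(W)\le3\kappa+1$.

Each component $D'$ of $G[D\setminus W]$ lies in a component $D''$ of $G-X$. The set $N(D')\setminus X$ is covered by the listed hyperedges that meet $D''$, and there are at most $\kappa$ of them. So $N(D')\subseteq W$ is covered by $2\kappa$ hyperedges, and we recurse on $D'$. We start with the components of $G$. $\blacksquare$

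## 3 The reduction theorem

This section has three parts. The first proves the anti-isolation lemma, the second derives the reduction theorem, and the third shows that the dependence on $b_k$ cannot be avoided.

### 3.1 An anti-isolation lemma

**Lemma 2.** *Let $G$ be a host, $s\in U\subseteq V(G)$ and $b=b_k(H)$. For $1\le i\le N$, let $F_i$ be a set of at most $k$ hyperedges, let $Z_i=(\bigcup F_i)\setminus U$, and let $R_i$ be the component of $s$ in $G-Z_i$. Suppose that for every $i$:*

1. *some vertex $u_i\in R_i$ lies in no $R_j$ with $j\ne i$;*
2. *at most $h$ hyperedges of $F_i$ meet $\bigcup_{j\ne i}R_j$.*

*Then $N\le(8b)^h$.*

**Proof.** Assume $N\ge2$. Fix a path $P_j$ from $u_j$ to $s$ inside $R_j$. For $l\ne j$, this path meets $Z_l$, because $u_j\notin R_l$. Let $v_{lj}$ be its first vertex in $Z_l$, and choose $e_{lj}\in F_l$ containing $v_{lj}$. For fixed $l$, partition the indices $j\ne l$ according to $e_{lj}$. We call the parts the *classes of $l$*. There are at most $h$ of them.

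**Claim 1.** *If $i\ne j$ lie in the same class of $l$, then $v_{ij}$ occurs on $P_j$ no later than $v_{lj}$.*

**Proof.** Otherwise the part of $P_j$ from $u_j$ to $v_{lj}$ avoids $Z_i$. The vertex $v_{lj}$ shares a hyperedge with $v_{li}\in R_i$. Hence $u_j\in R_i$, a contradiction. $\square$

Put $\psi(0)=0$ and $\psi(a)=\min(1,b/a)$ for $a\ge1$.

**Claim 2.** *Every set $I$ of at least two indices satisfies*
$$\sum_{l\in I}\ \sum_{Q\text{ a class of }l}\psi(|Q\cap I|)\ \ge\ |I|.$$

**Proof.** For $j\in I$, let $v_j$ be the earliest of the vertices $v_{lj}$ with $l\in I\setminus\{j\}$. Let $M_j$ be the set of those $l$ for which $v_{lj}=v_j$. For each $l\in M_j$, let $j$ send $1/|M_j|$ to the class of $l$ that contains $j$. The total amount sent is $|I|$.

Consider a class $Q$ of $l$ and an index $j$ that sends to it. By Claim 1, $M_j$ contains $(Q\cap I)\setminus\{j\}$. It also contains $l$. So $j$ sends at most $1/|Q\cap I|$ to $Q$.

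If $i$ and $j$ are different senders to $Q$, then $i\in M_j$, so $v_j\in Z_i$. On the other hand, $v_j\notin Z_j$. Thus the vertices $v_j$ of the senders are distinct. They lie in one hyperedge and outside $U$, so they form a set as in Definition 2. Hence there are at most $\min(b,|Q\cap I|)$ senders, and $Q$ receives at most $\psi(|Q\cap I|)$. $\square$

We finish by averaging over random subsets, in the spirit of [3]. Choose $l$ uniformly, order the other indices uniformly at random, and let $J_m$ consist of the first $m$ of them. Given the set $J_m\cup\{l\}$, the index $l$ is uniform in it. So Claim 2 yields
$$\mathbb E\sum_{Q\text{ a class of }l}\psi(|Q\cap J_m|)\ge1\qquad(1\le m<N).\tag{1}$$

Now fix $l$, a class $Q$ of $l$, and $1\le a\le|Q|$. The $a$-th member of $Q$ in the ordering has position $m$ with probability $\frac am\Pr[|Q\cap J_m|=a]$. These probabilities sum to 1, so $\sum_m\frac1m\Pr[|Q\cap J_m|=a]=\frac1a$. Dividing (1) by $m$ and summing gives
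$$\ln N\le\sum_{m=1}^{N-1}\frac1m\le h\sum_{a\ge1}\frac{\psi(a)}a\le h(\ln b+2)\le h\ln(8b).\qquad\blacksquare$$

### 3.2 The upper bound

**Theorem 1.** *Let $H$ be a hypergraph with a set $T$ of $q\ge1$ terminals, let $k\ge1$, and put $b=b_k(H)$. For every inclusion-minimal $k$-faithful set $C$, the $\rho$-width of $Torso(H,C)$ is at most $7qk(8b)^{k-1}$.*

Such a set exists, since $V(H)$ is $k$-faithful.

**Proof.** Put $G=Torso(H,C)$ and fix a list of cliques of $G$. By Lemma 1 it suffices to find a balanced set of edge cover number at most $2qk(8b)^{k-1}$.

A *side* is a component of $G-(Z\setminus T)$ that contains a terminal, where $Z$ is any $k$-union. Let $C'$ be the union of $T$ and of the sets $N[R]$ over all light sides $R$.

Suppose that $Z\setminus T$ separates terminals $s$ and $t$ in $H$. Since $C$ is faithful, it separates them in $G$. The sides of $s$ and $t$ are disjoint and non-adjacent, so one of them, say $R$, is light. Then $N(R)\subseteq(Z\cap C')\setminus T$ separates $s$ from $t$ in $G$, and hence in $H$. Thus $C'$ is faithful, and minimality gives $C'=C$.

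We can therefore choose an inclusion-minimal family $R_1,\dots,R_N$ of light sides such that $G-T-\bigcup_iN[R_i]$ has no heavy component. Let $F_i$ be a set of at most $k$ hyperedges that defines $R_i$. The set $X=T\cup\bigcup_iN(R_i)$ is balanced, because a component of $G-X$ that meets some $R_i$ is contained in it.

It remains to bound $N$. By minimality, $G-T-\bigcup_{j\ne i}N[R_j]$ has a heavy component. This component meets $N[R_i]$ and is not contained in the light set $R_i$. So it contains a vertex
$$x_i\in N(R_i)\setminus\bigcup_{j\ne i}N[R_j].$$
A neighbour $u_i\in R_i$ of $x_i$ lies in no other $R_j$. Some hyperedge of $F_i$ contains $x_i$, and this hyperedge meets no other $R_j$.

Apply Lemma 2, with $U=T$ and $h=k-1$, to the sides $R_i$ that contain a given terminal. Summing over the terminals gives $N\le q(8b)^{k-1}$. Therefore $\rho(X)\le q+kN\le2qk(8b)^{k-1}$. $\blacksquare$

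### 3.3 Lower bounds

For $T=\{s,t\}$, a minimal $s,t$-separator that is itself a $k$-union lies in every $k$-faithful set. All three statements below use this observation.

**Theorem 2.** *For all $k\ge1$ and $r\ge2$ there is a hypergraph of rank $r$ with two terminals in which the torso of every $k$-faithful set has a clique of size $r^k+1$. In particular, $b_k\le r$ and the $\rho$-width of the torso exceeds $r^{k-1}$.*

**Proof.** Take the complete $r$-ary tree with root $s$ and leaves at depth $k$, and add a vertex $t$. The hyperedges are the tree edges, all non-empty sets of children of a common parent, and all pairs formed from the leaves and $t$.

For a downward path $P$ from $s$ to depth $k-1$, consider $N(P)$. It has one set of siblings at each depth $1,\dots,k$, so it is a $k$-union, and it separates $s$ from $t$. It is a minimal separator: from any of its vertices one can descend to a leaf and step to $t$ without meeting another of its vertices. Every leaf belongs to such a separator. So every faithful set contains the clique formed by $t$ and the $r^k$ leaves. $\blacksquare$

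Delete from this example all hyperedges that are proper subsets of a full set of siblings. The hypergraph becomes linear, and the sets $N(P)$ remain minimal separators with $\rho(N(P))\le k$. So already for linear hypergraphs and $k=2$, no torso of bounded $\rho$-width can contain all such separators. This is the reason for Definition 1.

For bounded rank, all of them can be kept. Let $g(k,r)$ be the least integer with the following property: in every hypergraph of rank at most $r$, for all $s,t$, some set containing $s$, $t$ and all minimal $s,t$-separators of edge cover number at most $k$ has a torso of treewidth at most $g(k,r)$. Razgon [12] proved that $g(k,r)$ is finite.

**Corollary 1.** *For $k\ge1$ and $r\ge2$ we have $r^k\le g(k,r)\le2k(8r)^k$.*

**Proof.** The lower bound is the example of Theorem 2. For the upper bound, add all non-empty subsets of hyperedges as hyperedges. This preserves the rank and the primal graph, and turns every set with $\rho\le k$ into a $k$-union. Theorem 1 then gives bags with at most $14kr(8r)^{k-1}$ vertices. $\blacksquare$

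**Theorem 3.** *Let $\mathbf H$ be a class closed under induced sub-hypergraphs and under adding hyperedges of size at most two, possibly on new vertices. The following are equivalent.*

1. *There is a function $f$ such that, for all $k$, every member of $\mathbf H$ with two terminals has a $k$-faithful set whose torso has $\rho$-width at most $f(k)$.*
2. *For every $k$, the number $b_k$ is bounded on $\mathbf H$.*

**Proof.** Theorem 1 shows that 2 implies 1. Conversely, let $W$ witness $b_k(H)$ for some $H\in\mathbf H$. Add to $H[W]$ the terminals $s,t$ and a vertex $v'$ for each $v\in W$. Add the hyperedges $\{s,v\}$, $\{v,v'\}$, $\{v',t\}$, $\{v'\}$ and $\{u',v'\}$ for all $u,v\in W$. The result is in $\mathbf H$.

Each set $(W\setminus\{v\})\cup\{v'\}$ is a $(k+1)$-union and a minimal $s,t$-separator. So every $(k+1)$-faithful set contains the clique $\{v':v\in W\}$, whose edge cover number is at least $|W|/2$. Hence $b_k(H)\le2f(k+1)$. $\blacksquare$

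## 4 Computation of separators

Throughout this section $H$ is $K_{c,c}$-free and $G$ is a host.

The proof of Theorem 1 gives no FPT algorithm, since it ranges over all separators. We first carry out a reduction with approximate separators, which produces covers of polylogarithmic size. We then solve the problem exactly, in time polynomial in the size of these covers for fixed parameters. Finally we repeat the reduction with the exact algorithm in place of the approximation.

### 4.1 Tuples and the main statement

A set is *closed* if it is empty or an intersection of one or more hyperedges. Fix $p\ge1$. A *tuple* is a sequence $y=(y_1,\dots,y_p)$ of closed sets. We write $z\le y$ if $z_i\subseteq y_i$ for all $i$.

A *rule* is an upward closed family $\mathcal J$ of non-empty subsets of $\{1,\dots,p\}$. For a fixed rule put
$$Z(y)=\{v:\ \{i:v\in y_i\}\in\mathcal J\}.$$
The *union rule* consists of all non-empty subsets and gives $Z(y)=\bigcup_iy_i$. Other rules are needed only in Section 5.

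**Theorem 4.** *There is an algorithm that takes a $K_{c,c}$-free hypergraph, a host $G$, a set $T\subseteq V(G)$ of $q$ terminals, a set of terminal pairs, and a rule on $p$ indices. It finds a tuple $y$ such that $Z(y)\setminus T$ separates all the given pairs in $G$, or reports that there is none. Its runtime is $f(p,c,q)\cdot n^{O(1)}$ for a computable $f$.*

The proof is completed in Section 4.4. Taking $p=k$ and the union rule gives the following.

**Theorem 5.** *For $K_{c,c}$-free hypergraphs and integer $k$, finding a set $S$ of non-terminals with $\rho(S)\le k$ that separates given pairs among $q$ terminals is FPT in $k$, $c$ and $q$. The same holds for separation in any given host.*

We discover a tuple one vertex at a time, as is done for Set Cover in [6]. A *$v$-extension* of $z$ replaces one entry $z_i\not\ni v$ by the smallest closed set containing $z_i\cup\{v\}$, provided there is one. There are at most $p$ of them. Put $\ell=2cp$.

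**Lemma 3.** *If $z\le y$ and $v\in Z(y)\setminus Z(z)$, then some $v$-extension $z'$ of $z$ satisfies $z'\le y$. A strictly increasing chain of tuples has at most $\ell$ steps.*

**Proof.** For the first statement, take $i$ with $v\in y_i\setminus z_i$. For the second, an entry that has grown $c$ times has at least $c$ vertices, so it lies in fewer than $c$ hyperedges. Each further growth lowers the number of hyperedges that contain it. $\blacksquare$

A set covered by $m$ hyperedges could a priori be split in exponentially many ways. The next lemma excludes this.

**Lemma 4.** *Let $B\subseteq V(G)$ be covered by $m$ hyperedges. As $y$ ranges over all tuples, the relation on $B$ of being connected in $G-(Z(y)\setminus B)$ takes at most $(m^2+1)^d$ values, where $d$ is a computable function of $p$ and $c$.*

**Proof.** We use the Sauer–Shelah lemma: a family of VC-dimension at most $d$ has at most $(a+1)^d$ traces on an $a$-element set.

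Any $c$ vertices lie in fewer than $2^c$ closed sets. So the hypergraph of non-empty closed sets is $K_{2^c,2^c}$-free. It has $G$ as a host, and each $Z(y)$ is a $k$-union in it for $k=2^p$. Let $N$ be the bound that Lemma 2 and Proposition 1 give for this hypergraph with $h=k$. For fixed $s\in B$, the components of $s$ in the graphs $G-(Z(y)\setminus B)$ form a family of VC-dimension at most $N$. Indeed, on a shattered set every singleton is a trace, so Lemma 2 applies with $U=B$.

Choose a representative in $B$ from each covering hyperedge that meets $B$. The relation is determined by the set of connected pairs of representatives. Suppose that these sets shatter a set of $M$ pairs, and let $y^0$ disconnect all $M$ of them.

For any $y$, a component that contains one of the pairs meets $Z(y^0)$, which is a union of $k$ cliques. So there are at most $k$ such components. Their traces on the at most $2M$ ends determine which pairs are connected. Each trace has at most $2M(2M+1)^N$ possible values. Hence $2^M\le(2M+1)^{(N+1)k}$, which bounds $M$. A second application of the Sauer–Shelah lemma completes the proof. $\blacksquare$

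### 4.2 Narrowing a corridor

A *corridor* is a triple $(A,D,B)$ of vertex sets of $G$ with $D$ disjoint from $A\cup B$. A *crossing* is a path from $A$ to $B$ whose internal vertices lie in $D$. Paths with one or two vertices are allowed.

**Definition 3.** A *$w$-test* takes a corridor and returns one of the following.

* (a) A set $Y\subseteq D$ that meets every crossing, with a cover by at most $w$ hyperedges.
* (b) Sets $A'\subseteq A$ and $B'\subseteq B$, each of size at most $w$, such that for every $p$-union some crossing from $A'$ to $B'$ has no internal vertex in it.

We need the following result of Korchemna et al. [8, Lemma 1.3 and Section 4]. Consider a hypergraph on at most $n$ vertices and two vertex sets in it. Let $x$ assign values in $[0,1]$ to the vertices, with sum at least 1 on every path between the two sets. Let $\gamma$ be a non-negative weighting of the hyperedges with $\sum_{e\ni v}\gamma(e)\ge x(v)$ for all $v$. Then one can find in polynomial time a set that meets all these paths and has fractional edge cover number $O(\log n)\sum_e\gamma(e)$.

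The next lemma is a deterministic form of their Clique Menger's Theorem, obtained by the usual multiplicative weights argument.

**Lemma 5.** *There is a $w$-test with $w=O(p\log^2n)$ that runs in time polynomial in $n$ and $p$.*

**Proof.** If there is no crossing, return $Y=\emptyset$. If some crossing has no internal vertex, return its ends.

Otherwise we collect crossings one at a time. The *load* of a hyperedge is the number of collected crossings whose interior it meets. Give each hyperedge weight $2^{\mathrm{load}}$, and let $x(v)$ be the fraction of the total weight carried by the hyperedges containing $v$. Find a crossing whose interior has the least sum of $x$. If this sum is at most $1/(2p)$, collect the crossing. The total weight then grows by a factor of at most $1+1/(2p)<2^{3/(4p)}$.

Suppose that we collect $\tau=4p(\lceil\log_2n\rceil+1)$ crossings. Every load is at most $\log_2n+3\tau/(4p)<\tau/p$. So no $p$ hyperedges meet all the interiors, and the ends of the crossings give outcome (b).

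If we stop earlier, $\min(1,2px)$ has sum at least 1 on every path of $G[D]$ from a neighbour of $A$ to a neighbour of $B$. This function is covered by a weighting of total weight $2p$. Apply the quoted result to $H[D]$ with the edges of $G[D]$ added. Each added edge is covered by two hyperedges of $H$, so we get a set $Y$ meeting all crossings with $\rho^*(Y)=O(p\log n)$. The greedy algorithm covers $Y$ by $O(p\log^2n)$ hyperedges. $\blacksquare$

To *narrow* a corridor $(A,D,B)$ that has a crossing, we maintain a current corridor $(A^*,D^*,B^*)$, initially the given one. Apply the test to it, and stop at outcome (b). At outcome (a), shrink $Y$ to an inclusion-minimal set meeting all crossings. Let $Q$ be the union of the components of $G[D^*\setminus Y]$ that have a neighbour in $B^*$. Continue with one of the corridors
$$\text{left: }\ (A^*,\ D^*\setminus(Y\cup Q),\ Y),\qquad\text{right: }\ (Y,\ Q,\ B^*).$$

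**Lemma 6.** *Whatever choices are made, narrowing stops after at most $|D|$ moves, and the following hold.*

1. *At every stage $N(D^*)\cap D\subseteq A^*\cup B^*$. Each of $A^*,B^*$ is either the original set or has a known cover by at most $w$ hyperedges.*
2. *If all moves are left moves, every crossing of $(A,D,B)$ begins with a crossing of $(A^*,D^*,B^*)$.*
3. *At the end we obtain $L\subseteq A\cup D\cup B$ with $|L|\le4w$ such that, for every tuple $y$ and every $Z\subseteq\bigcup_iy_i$, at least one of the following is true:*
   * *(i) some crossing of $(A,D,B)$ starts in $L\cap A$ and avoids $Z$;*
   * *(ii) $Z$ meets $L$;*
   * *(iii) some $y_i$ meets $D$ but not $D^*$.*

**Proof.** At each move $Y$ is non-empty. By minimality, every $v\in Y$ lies on a current crossing $P_v$ that meets $Y$ only in $v$. The internal vertices of $P_v$ before $v$ lie in $D^*\setminus(Y\cup Q)$, and those after $v$ lie in $Q$. So both new corridors have crossings, and their middle sets are smaller than $D^*$.

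The left middle set has no neighbour in $Q\cup B^*$. The set $Q$ has no neighbour in the left middle set or in $A^*$. This gives item 1 by induction. For item 2, cut the crossing at its first vertex in $Y$ at each move.

A *tail* of $v\in A^*$ is a walk from $A$ to $v$ in which all vertices except the first lie in $D$, and no internal vertex lies in $N[D^*]$. Tails of vertices of $B^*$ start in $B$ and are otherwise defined in the same way. We maintain a tail for every vertex of $A^*$ and $B^*$, starting with one-vertex walks. Old tails stay valid as $D^*$ shrinks. After a left move, the tail of $v\in Y$ is the tail of the last vertex of $P_v$, followed by $P_v$ backwards to $v$. The non-adjacency noted above shows that this is a tail. After a right move we use the first vertex of $P_v$ instead.

At outcome (b), let $L$ consist of $A'$, $B'$ and the first vertices of their tails. Given $y$, take a crossing of the final corridor from $A'$ to $B'$ whose interior avoids $\bigcup_iy_i$. Attach the two tails. We get a walk from $L\cap A$ to $B$ with interior in $D$.

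If this walk avoids $Z$, then (i) holds. Otherwise either (ii) holds, or $Z$ contains an internal vertex $v$ of a tail. In the latter case $v\in D\setminus N[D^*]$. An entry $y_i$ that contains $v$ is a clique, so it misses $D^*$, and (iii) holds. $\blacksquare$

### 4.3 Three procedures

Fix a $w$-test with $w\ge2$. A number is *small* if it is at most $w^{f(p,c,q)}$ for a computable $f$. A set is *cheap* if it comes with a cover by a small number of hyperedges. Each procedure below takes a small number times $n^{O(1)}$ steps, counting a call to the test as one step.

A set $D\subseteq V(G)\setminus T$ is *dispensable* if, for every tuple $y$, the sets $Z(y)\setminus T$ and $Z(y)\setminus(T\cup D)$ separate the same pairs of terminals.

**Lemma 7.** *Given $G$, $T$ and a list of cliques, we can find a cheap balanced set or a non-empty dispensable set. The bound on the cover does not depend on the list.*

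**Proof.** We maintain a cheap set $X$ and a list $\Lambda$ of tuples, such that $X$ contains $T$ and all $Z(z)$ with $z\in\Lambda$. Initially $X=T$, and $\Lambda$ consists of the tuple of empty sets. Whenever $X$ is balanced, we return it. Otherwise $G-X$ has a unique heavy component $D$.

In one *round*, consider every $z\in\Lambda$ and every pair $e,e'$ of hyperedges in the cover of $X$. Form the corridor
$$\big((e\cap X)\setminus(Z(z)\setminus T),\ \ D,\ \ (e'\cap X)\setminus(Z(z)\setminus T)\big).$$
If it has a crossing, narrow it, always moving to a corridor whose middle set is heavy.

If at some move neither middle set is heavy, return $X\cup A^*\cup B^*\cup Y$. This set is balanced. It contains $N(D^*)\cup Y$, so each remaining component either lies in one of the two light middle sets, or is disjoint from and non-adjacent to the heavy set $D^*$.

Otherwise, once all the narrowings have finished, we update $X$ and $\Lambda$ for each of them. Add $A^*\cup B^*$ to $X$. Add to $\Lambda$ all $v$-extensions of $z$ with $v\in L$, and add their entries to $X$. The new $X$ contains $N(D^*)$, and $D^*$ is heavy. So the next heavy component, if there is one, lies inside every $D^*$ obtained in this round.

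After $\ell+p+1$ rounds, return the heavy component $D_{\rm end}$. In each round the size of $\Lambda$ and of the cover of $X$ are bounded by a fixed polynomial in $w$, $p$ and their previous sizes. So they stay small.

Suppose that $Z=Z(y)\setminus T$ separates terminals $s$ and $t$, while $Z\setminus D_{\rm end}$ does not. Consider any round, with heavy component $D\supseteq D_{\rm end}$, and any $z\in\Lambda$ with $z\le y$. Some $s,t$-path avoids $Z\setminus D$. It has a subpath with non-empty interior in $D$ whose ends $u,u'\in X\setminus Z$ lie in different components of $G-Z$.

Choose $e\ni u$ and $e'\ni u'$ from the cover of $X$. The corridor for $z,e,e'$ has a crossing. No crossing of it avoids $Z$, since such a crossing would connect $u$ to $u'$ in $G-Z$. So (ii) or (iii) of Lemma 6 holds.

In case (ii), $L$ contains a vertex of $Z(y)\setminus Z(z)$. By Lemma 3 the new list has a tuple $z'$ with $z<z'\le y$. In case (iii), the number of entries of $y$ that meet the heavy component decreases. Following one chain of tuples from the empty one, the first case occurs at most $\ell$ times. The second occurs at most $p$ times. This contradicts the number of rounds. $\blacksquare$

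**Lemma 8.** *Given $s\in U\subseteq V(G)$ and $A\subseteq V(G)$, we can find $A_0\subseteq A$ of small size with the following property. For every tuple $y$, if the component of $s$ in $G-(Z(y)\setminus U)$ meets $A$, then it meets $A_0$.*

**Proof.** We define a procedure $Core(A,D,B,z,h)$. Here $(A,D,B)$ is a corridor with $B$ inside one hyperedge, $z$ is a tuple, and $0\le h\le p$.

First remove $Z(z)\setminus U$ from $A$, $D$ and $B$. If no crossing remains, return $\emptyset$. Otherwise narrow the corridor by left moves, and return the union of the following sets:

1. $L\cap A$;
2. $Core(A,D,B,z',h)$, for all $v$-extensions $z'$ of $z$ with $v\in L$;
3. if $h\ge1$, $Core(A,D^*,B^*\cap e,z,h-1)$, for all $e$ in the cover of $B^*$.

The recursion has depth at most $\ell+p$ and branching at most $4wp+w$. So the output is a subset of $A$ of small size.

Let $y\ge z$ have at most $h$ entries that meet $D$, and put $Z=Z(y)\setminus U$. We claim that if some crossing $P$ avoids $Z$, then $G-Z$ has a path from the output to $B$.

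We use induction over the recursion. The initial removal leaves $P$ intact. In case (i) of Lemma 6, the first set suffices. In case (ii), some call of the second kind has $z'\le y$, and induction applies.

In case (iii), at most $h-1$ entries meet $D^*$. The path $P$ begins with a crossing of $(A,D^*,B^*\cap e)$ for some $e$; let $v$ be the end of this crossing. By induction the output is connected in $G-Z$ to the clique $B^*\cap e$. It is therefore connected to $v$, and along $P$ to $B$. This proves the claim.

Now call $Core$ on the corridor $(A,\ V(G)\setminus(A\cup\{s\}),\ \{s\})$, with the tuple of empty sets and $h=p$. $\blacksquare$

The last procedure lists the useful ways in which a solution can meet a cheap set.

**Lemma 9.** *Given disjoint cheap sets $B,X\subseteq V(G)$ and a tuple $z$, we can find a small number of tuples $z'\ge z$ with the following property. For every $y\ge z$, one of them satisfies $z'\le y$ and is such that the same pairs of $B$ are connected in*
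$$G-\big(Z(y)\setminus B\big)\qquad\text{and in}\qquad G-\big(Z(y)\setminus(B\cup(X\setminus Z(z')))\big).$$

**Proof.** Choose a representative in $B$ from each covering hyperedge that meets $B$. It suffices to preserve connectivity among the representatives. Let $e_1,\dots,e_m$ cover $X$. For a tuple $z'$ put
$$A_j=(e_j\cap X)\setminus Z(z'),\qquad U_j=B\cup A_1\cup\dots\cup A_j.$$
For each $j\ge1$ and each representative $s$, apply Lemma 8 to $s$, $U_{j-1}$ and $N[A_j]$. Replace each returned vertex by an equal or adjacent vertex of $A_j$. Let $L(z')$ be the set of all vertices so obtained. It has small size and is disjoint from $Z(z')$.

Suppose that $Z(y)$ misses $L(z')$. In $G-(Z(y)\setminus U_{j-1})$, a component that contains a representative and meets $N[A_j]$ must then contain a vertex of $A_j$. Since $A_j$ is a clique, there is at most one such component. Restoring the deleted vertices of $A_j$ merges only components that meet $N[A_j]$, so it connects no new pair of representatives. Doing this for $j=1,\dots,m$ gives the required equality.

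We output all tuples reachable from $z$ by repeatedly passing from $z'$ to a $v$-extension with $v\in L(z')$, including $z$ itself. By Lemma 3 their number is small. Given $y\ge z$, take a maximal output tuple $z'\le y$. By Lemma 3 again, $Z(y)$ misses $L(z')$. $\blacksquare$

### 4.4 Proof of Theorem 4

Use the test of Lemma 5 with $w=\Theta(p\log^2n)$. Then $\log n$ is small. Every small number is at most $f(p,c,q)\cdot n$ for a computable $f$, so it suffices to bound the runtime by a small number times $n^{O(1)}$.

**Step 1: a hierarchy of logarithmic depth.** We build a binary tree of vertex sets with root $V(G)\setminus T$. For a non-empty set $D$ in the tree, apply Lemma 7 to $G$, $T$ and the list of singletons of $D$.

If we get a balanced set, let $X_D$ be its intersection with $D$. The components of $G[D\setminus X_D]$ have at most $|D|/2$ vertices each. Group them into two sets $D_1,D_2$ of size at most $2|D|/3$, and make these the children of $D$.

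If we get a dispensable set, replace $G$ by the torso on the remaining vertices and start Step 1 again. For each $y$, this leaves unchanged the terminal pairs separated by $Z(y)\setminus T$. There are at most $n$ restarts.

**Step 2: recursion over the hierarchy.** For a tuple $z$ and $I\subseteq\{1,\dots,p\}$, let $\mathcal F(z,I)$ be the set of tuples $y\ge z$ that agree with $z$ outside $I$.

We define a procedure $Rep(D,B,z,I)$, where $D$ is a node of the hierarchy and $B$ is a cheap set disjoint from $D$. Let $\pi(y)$ be the set of pairs of $B$ that are connected in $G[B\cup(D\setminus Z(y))]$. The procedure returns a small number of members of $\mathcal F(z,I)$ such that
$$\text{for every }y\in\mathcal F(z,I),\text{ some returned }\hat y\text{ satisfies }\pi(\hat y)\subseteq\pi(y).\tag{2}$$

If $D=\emptyset$, return $z$. Otherwise do the following.

1. Apply Lemma 9 in $G[B\cup D]$ to $B$, $X_D$ and $z$. Keep the tuples $z'$ that lie in $\mathcal F(z,I)$.
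2. For each such $z'$, put $B'=B\cup(X_D\setminus Z(z'))$. Compute $Rep(D_j,B',z',I')$ for $j=1,2$ and all $I'\subseteq I$.
3. For each $z'$ and each splitting of $I$ into disjoint sets $I_1,I_2$, combine every $\hat y^1\in Rep(D_1,B',z',I_1)$ with every $\hat y^2\in Rep(D_2,B',z',I_2)$. The combined tuple $\hat y$ agrees with $\hat y^j$ on $I_j$, and with $z$ outside $I$.
4. Return one combined tuple for each value of $\pi$ that occurs.

*Correctness.* Let $y\in\mathcal F(z,I)$, and let $z'$ be given by Lemma 9. Since $z\le z'\le y$, this tuple is kept. Let $I_1$ be the set of $i\in I$ for which $y_i$ meets $D_1$, and put $I_2=I\setminus I_1$. Let $y^j$ agree with $y$ on $I_j$ and with $z'$ elsewhere.

No entry of $y$ meets both $D_1$ and $D_2$, because these sets are non-adjacent. So for $i\notin I_j$, either $y_i=z'_i$ or both sets miss $D_j$. Hence
$$Z(y^j)\cap D_j=Z(y)\cap D_j.$$

By induction choose $\hat y^j$ for $y^j$ as in (2), and let $\hat y$ be their combination. Then $Z(\hat y)$ contains $Z(\hat y^1)$, $Z(\hat y^2)$ and $Z(z')$.

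Take a path that witnesses a pair in $\pi(\hat y)$, and cut it at its vertices in $B'$. Each piece lies in $G[B'\cup(D_j\setminus Z(\hat y^j))]$ for some $j$. So the ends of the piece are connected in $G[B'\cup(D_j\setminus Z(y))]$. Thus the pair is connected in $G[B'\cup((D_1\cup D_2)\setminus Z(y))]$. This is the second graph in Lemma 9, so the pair belongs to $\pi(y)$. This proves (2).

We call $Rep$ at the root with $B=T$, the tuple of empty sets, and $I=\{1,\dots,p\}$. By (2), if any tuple separates the given pairs, then a returned tuple does.

*Runtime.* Every $B$ that occurs lies in the union of $T$ and $O(\log n)$ sets $X_D$. So all of them are cheap with one common bound. Lemmas 9 and 4 then give common small bounds on the number of tuples $z'$ and on the size of each output.

Along a sequence of nested calls, $z$ only grows and $I$ only shrinks. So the pair $(z,I)$ changes at most $\ell+p$ times. A call at a given node is determined by the depths of these changes and the choice made at each. There are $O(\log n)$ depths and a small number of choices. Hence each node receives a small number of calls, and there are polynomially many nodes. $\blacksquare$

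### 4.5 Computation of a faithful set

**Theorem 6.** *Given a $K_{c,c}$-free hypergraph, $q$ terminals and an integer $k\ge1$, one can compute a $k$-faithful set $C$ and a tree decomposition of $Torso(H,C)$ of $\rho$-width at most $f(k,c,q)$, for a computable $f$. The algorithm is FPT in $k$, $c$ and $q$.*

**Proof.** Take $p=k$ and the union rule. We first give an FPT $w$-test with $w=(16ck^{c-1})^k$.

Let $(A,D,B)$ be a corridor. If some crossing has no internal vertex, return its ends. Otherwise call a pair $A'\subseteq A$, $B'\subseteq B$ *separable* if some $Y\subseteq D$ with $\rho(Y)\le k$ meets all crossings from $A'$ to $B'$. Theorem 5 decides this and finds $Y$. To apply it, add to $G[D]$ two new terminals $\alpha$ and $\beta$, adjacent to the neighbours in $D$ of $A'$ and of $B'$ respectively, and add $\{\alpha\}$ and $\{\beta\}$ to $H$.

If $(A,B)$ is separable, we have outcome (a). Otherwise find an inclusion-minimal $A'$ such that $(A',B)$ is not separable. Then find an inclusion-minimal $B'$ such that $(A',B')$ is not separable.

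For each $a\in A'$, take a $k$-union $Z_a$ showing that $(A'\setminus\{a\},B)$ is separable. Consider $G[D]$ with only $\beta$ added, for the set $B$. Let $R_a$ be the component of $\beta$ after deleting $Z_a$. It contains a neighbour of $a$ and no neighbour of any other vertex of $A'$. Lemma 2 with $h=k$ and Proposition 1 give $|A'|\le w$. Symmetrically $|B'|\le w$, so we have outcome (b).

With this test, the balanced sets of Lemma 7 have covers of size at most some $\kappa(k,c,q)$. Run the construction of Lemma 1 on the primal graph, answering its requests by Lemma 7. Whenever a dispensable set is returned, pass to the torso on the remaining vertices and start again. The current vertex set stays $k$-faithful. After at most $n$ restarts we obtain a decomposition of $\rho$-width at most $3\kappa+1$. $\blacksquare$

## 5 Computation of fractionally covered separators

The fractional case needs only a different rule. Gottlob, Lanzinger, Pichler and Razgon [5, Theorem 5] give an effective bound $p=p(c,k)$ with the following property. In a $K_{c,c}$-free hypergraph, every set $S$ with $\rho^*(S)\le k$ has a fractional cover of weight at most $k$ that uses at most $p$ hyperedges. Like the templates of [7], rules let us choose the weights before the hyperedges.

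**Theorem 7.** *For $K_{c,c}$-free hypergraphs and integer $k\ge1$, finding a set $S$ of non-terminals with $\rho^*(S)\le k$ that separates given pairs among $q$ terminals is FPT in $k$, $c$ and $q$.*

**Proof.** Let $p=p(c,k)$. Call a rule $\mathcal J$ *admissible* if there are $\gamma_1,\dots,\gamma_p\ge0$ with sum at most $k$ and with $\sum_{i\in J}\gamma_i\ge1$ for all $J\in\mathcal J$. List the admissible rules by linear programming, and apply Theorem 4 to each.

For an admissible rule, every tuple $y$ satisfies $\rho^*(Z(y))\le k$: put weight $\gamma_i$ on a hyperedge that contains $y_i$. So any tuple found gives a solution $Z(y)\setminus T$.

Conversely, let $S$ be a solution. Take a fractional cover of $S$ by hyperedges $y_1,\dots,y_p$ with weights $\gamma_i$ of sum at most $k$, padded with empty sets of weight zero if necessary. The rule $\{J:\sum_{i\in J}\gamma_i\ge1\}$ is admissible, and for it $S\subseteq Z(y)\setminus T$. So the algorithm succeeds for this rule. $\blacksquare$

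## 6 Conclusion

Treewidth reduction has a counterpart for generalized hypertree width, and the optimal worst-case width is $\Theta(b^{k-1})$ for fixed $k$, two terminals and $b_k\le b$. Under bounded multiple intersection, the associated separation problems are FPT.

The structural theorem covers more classes than the algorithm, because Lemma 3 needs chains of closed sets to be short. Cheng, Mock and Rossmanith [2] show that Set Cover remains FPT when only co-matchings and double ladders are excluded, and such classes may have long chains.

**Open Question 1.** Is it FPT in $k$ to find an $s,t$-separator of edge cover number at most $k$, on every class where $b_k$ is bounded by a computable function of $k$?

We have not tried to optimize the runtime, and it depends on the number of terminals.

**Open Question 2.** For fixed $c$, can the two-terminal problem be solved in time $2^{k^{O(1)}}n^{O(1)}$? Does Theorem 5 remain true when $q$ is not a parameter?
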